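\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\hout}{h_{\mathrm{inv,out}}}
\newcommand{\hinv}{h_{\mathrm{inv}}}
\newcommand{\rinv}{r_{\mathrm{inv}}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{The outer invariance entropies of polygonal linear control problems on the two-torus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study discrete-time linear control systems on the two-torus whose stable subgroup is not closed. The control range is finite, the pair $(K,Q)$ is polygonal, and all coordinates lie in $\mathbb{Q}(\lambda)$, where $\lambda$ is the unstable eigenvalue. We prove that the outer invariance entropies of these problems are exactly the left computably enumerable numbers in $[0,\log|\lambda|]$. An algorithm produces lower bounds converging to the entropy, but it is undecidable whether the entropy equals $\log|\lambda|$.
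\end{abstract}

\textbf{MSC 2020.} 93B05, 37B40, 94A17, 03D78

\section{Introduction}

Invariance entropy, introduced by Colonius and Kawan \cite{CK} and closely related to the feedback entropy of Nair, Evans, Mareels and Moran \cite{NEMM}, measures the data rate needed to keep a control system in a set $Q$ when it starts in $K\subset Q$. If $\rinv(n,K,Q)$ is the least number of controls which achieve this for $n$ steps, and $N_\eps(Q)$ is the open $\eps$-neighborhood of $Q$, then the invariance entropy and its outer version are
\[
\hinv(K,Q)=\limsup_{n\to\infty}\frac1n\log\rinv(n,K,Q),\qquad
\hout(K,Q)=\sup_{\eps>0}\hinv(K,N_\eps(Q)),
\]
cf.\ Kawan \cite{Kawan}. Logarithms have base $2$.

Following work of Da Silva \cite{DaSilva} in continuous time, Colonius, Cossich and Santana \cite[Theorem 17]{CCS} considered linear systems $g_{k+1}=f_{u_k}(e)f_0(g_k)$ on a connected Lie group, where $f_0$ is an automorphism. For admissible pairs with compact $Q$ they proved
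\begin{equation}
\hout(K,Q)\leq\sum_{|\lambda|>1}\log|\lambda|, \label{ccs}
\end{equation}
where $\lambda$ runs through the eigenvalues of $(df_0)_e$. They also proved equality if $K$ has positive Haar measure and the stable subgroup $G^-$ is closed. Their paper ends with an automorphism of the torus $\mathbb{T}^2$ for which $G^-$ is not closed. There equality can fail, as $Q=\mathbb{T}^2$ shows. One may hope to repair the formula by a correction term depending on $K$, $Q$ and the control range. For uniformly hyperbolic sets, Kawan \cite{Chaos} obtained under further hypotheses a lower bound of this kind, in which a fiber entropy is subtracted from the unstable volume growth, and showed that it is tight in two extreme cases.

The present paper determines what can be achieved effectively for the automorphisms of $\mathbb{T}^2$ with nonclosed stable subgroup. Let $\lambda$ be the unstable eigenvalue. We consider problems given by finitely many numbers in $\mathbb{Q}(\lambda)$: the control range is finite, and $K$ and $Q$ are finite unions of triangles. Thus all hypotheses for equality in (\ref{ccs}) hold, except closedness of $G^-$. Our main result, Theorem \ref{main}, says that the set of outer invariance entropies of these problems is
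\[
\{\alpha\in[0,\log|\lambda|];\ \alpha\text{ is the supremum of a computable sequence of rationals}\}.
\]
One inclusion comes from an algorithm whose lower bounds converge to the entropy. For the other one we realize every such number with $K=Q$. In particular, the entropy can be a noncomputable number. Theorem \ref{undec} shows, using pairs with $K\neq Q$, that no algorithm distinguishes the problems with entropy $\log|\lambda|$ from those with entropy at most $\gamma$, however small $\gamma>0$ is. Hence no computable correction term exists, and in the worst case no computable upper bound is better than (\ref{ccs}). The sets $Q$ in our constructions are not connected, and we make no claim about convex sets or convex control ranges.

Algorithms for upper bounds on invariance entropy are due to Tomar, Kawan and Zamani \cite{TKZ}. We know of no earlier result on noncomputable values of invariance entropy. For topological entropy, Koiran \cite{Koiran} proved uncomputability for piecewise affine maps. The model for our main result is the theorem of Hochman and Meyerovitch \cite{HM} that the entropies of multidimensional shifts of finite type are the nonnegative numbers computable from above. In our setting the uncontrolled map is fixed and its topological entropy is known, and the approximation goes in the opposite direction. Our constructions use two classical ideas. Storing words in an expanding and a contracting coordinate goes back to symbolic dynamics and was used for computation by Moore \cite{Moore}. Writing a computation with alternately reversed configurations, and letting a nondeterministic device find an error in it, is due to Hartmanis \cite{Hartmanis}.

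Section \ref{S2} fixes the class of problems and Section \ref{S3} derives the lower bounds. Section \ref{S4} constructs linear systems on the torus from finite diagrams. The main result is proved in Section \ref{S5}, and Section \ref{S6} treats undecidability.

\section{Polygonal control problems on the torus\label{S2}}

In this section we describe the systems and the admissible pairs to be studied.

An automorphism of $\mathbb{T}^2=\mathbb{R}^2/\mathbb{Z}^2$ is given by a matrix $A\in GL(2,\mathbb{Z})$. Its stable subgroup is trivial unless $A$ is hyperbolic, and in that case it is a dense line, which is not closed. From now on we fix a hyperbolic $A$ with eigenvalues $\lambda$ and $\mu=\pm\lambda^{-1}$, where $|\lambda|>1$, and eigenspaces $E^+$ and $E^-$. The field $F=\mathbb{Q}(\lambda)$ is real quadratic, and $\lambda^j$ is irrational for $j\neq0$.

Choose eigenvectors $e^\pm\in F^2\cap E^\pm$ and write $(\xi,\eta)$ for $\xi e^++\eta e^-$. We use the norm $\|(\xi,\eta)\|=\max\{|\xi|,|\eta|\}$, for which $\|A\|=\|A^{-1}\|=|\lambda|$, and the quotient metric on $\mathbb{T}^2$. By compactness, the choice of metric does not affect $\hout$. For $0\in U\subset\mathbb{R}^2$ the system
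\[
\Sigma\ :\ x_{k+1}=Ax_k+u_k \pmod{\mathbb{Z}^2},\qquad u_k\in U,
\]
is linear in the sense of \cite{CCS}. Denote its solutions by $\varphi(k,x,u)$. A pair $(K,Q)$ of nonempty compact sets is admissible if every $x\in K$ can be kept in $Q$ for all $k\geq0$. The number $\rinv(n,K,Q)$ is the least size of a subset of $U^n$ which contains, for every $x\in K$, some $u$ with $\varphi(k,x,u)\in Q$ for $1\leq k\leq n$.

\begin{definition}
A subset of $\mathbb{T}^2$ is \textbf{polygonal} if it is the image of a finite union of closed nondegenerate triangles with vertices in $F^2$. A \textbf{polygonal problem} $(U,K,Q)$ consists of a finite set $U\subset F^2$ with $0\in U$ and an admissible pair $(K,Q)$ of polygonal sets.
\end{definition}

Such a problem is a finite object and can be the input of an algorithm. By (\ref{ccs}), its outer invariance entropy lies in $[0,\log|\lambda|]$.

\begin{definition}
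A real number is \textbf{left computably enumerable} (left-c.e.) if it is the supremum of a computable sequence of rational numbers.
\end{definition}

Equivalently, some Turing machine halts on a rational input exactly when this input is smaller than the number. We will also use that regular languages are effectively closed under Boolean operations and reversal.

\section{Lower bounds from finite automata\label{S3}}

In this section we show that a computation on a sufficiently long finite horizon gives a lower bound for the entropy. We first do this for a finite model of the control problem.

A \emph{control automaton} consists of finite nonempty sets $S_0\subset S$, $\mathcal{D}$, $U$ and a partial transition map $S\times\mathcal{D}\times U\to S$. A word $u\in U^n$ \emph{serves} $(s,a)\in S_0\times\mathcal{D}^n$ if the run from $s$ with input $(a,u)$ is defined. We require that every such pair is served by some word. Let $c(n)$ be the least size of a subset of $U^n$ serving all of them. This number is computable and nondecreasing in $n$.

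The next proposition is close in spirit to the approximation theorem of Colcombet and Daviaud \cite{CD} for distance automata. Its proof combines pumping in a finite monoid with the greedy covering argument, cf.\ Lov\'asz \cite{Lovasz}.

\begin{proposition}
\label{stretch}From a control automaton and a rational $\tau>0$ one can compute $n_0$ such that
\[
\liminf_{N\to\infty}\frac1N\log c(N)\geq\frac1n\log c(n)-\tau\quad\text{for all }n\geq n_0.
\]
Hence $\lim_n\frac1n\log c(n)$ exists and is the supremum of a sequence of rationals which can be computed from the automaton.
\end{proposition}

\begin{proof}
For a word $a$ over $\mathcal{D}$, let $\pi(a)$ be the set of pairs $(s,s')$ such that $(a,u)$ leads from $s$ to $s'$ for some $u$. Then $\pi$ is a homomorphism onto a finite monoid $M$ of relations. Every element of $M$ is the image of a word of length at most $|M|$. Fix an integer $B\geq2|M|+2$ with $(1+6\log|U|)/B\leq\tau$ and put $J=2|M|B$. Compute $n_0$ such that all $n\geq n_0$ satisfy
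\begin{equation}
n\geq3B^{J+2},\qquad
JB^{J+1}(2|M|)^{n/B^2+2}\,|S_0|\,(1+n\ln|\mathcal{D}|)\leq2^{n/B}. \label{n0}
\end{equation}
This is possible since $\log(2|M|)\leq B/2$. Fix $n\geq n_0$.

\emph{Step 1: cutting a word.} Let $a\in\mathcal{D}^n$. For a cut point $p\in\{0,\dots,n\}$, let $a^+_{p,j}$ and $a^-_{p,j}$ be the words formed by the $B^j$ letters after and before $p$, truncated at the ends of $a$. The sets $\pi(a^+_{p,j})M$ and $M\pi(a^-_{p,j})$ decrease with $j$. Call $p$ stable at level $j$ if neither of them changes from $j$ to $j+1$. Each $p$ is unstable at no more than $2|M|$ levels. So at some level $j\in\{1,\dots,J\}$ there are at most $(n+1)/B$ unstable points. Put $\ell=B^{j+1}$. Some residue class modulo $\ell$ contains at most $(n+1)/(B\ell)$ of these points. Cut $a$ at all points of this class.

Call a piece good if it has length $\ell$ and both its endpoints are stable. Write a good piece as $xyx'$ with $|x|=|x'|=\ell/B$, and call $y$ its core. The number of positions outside the cores is at most
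\[
2(n+1)/B+2\ell+2n/B\leq5n/B.
\]
If $g=\pi(xyx')$, stability gives $\pi(x)\in gM$ and $\pi(x')\in Mg$. Therefore $g=\pi(x)\pi(y)\pi(x')\in gMg$. Fix a word $z_g$ of length at most $|M|$, depending only on $g$, with $g\pi(z_g)g=g$. Then also
\begin{equation}
g\pi(z_g)\pi(x)=\pi(x),\qquad\pi(x')\pi(z_g)g=\pi(x'). \label{absorb}
\end{equation}
The \emph{type} of $a$ records $j$, the residue class, which pieces are good, and the images of all pieces under $\pi$. There are at most $JB^{J+1}(2|M|)^{n/B^2+2}$ types.

\emph{Step 2: a set which is hard to serve.} Fix $s\in S_0$ and a type. Suppose that for every nonempty set of words of this type, some $u$ serves at least the fraction $\sigma\in(0,1]$ of this set from $s$. Choosing controls greedily, at most $|\mathcal{D}|^ne^{-\sigma i}$ words are left after $i$ choices. So $(1+n\ln|\mathcal{D}|)/\sigma$ controls serve the whole type. Summing over $s$ and the types and using (\ref{n0}), we find $s\in S_0$ and a nonempty set $X$ of words of one type, such that each $u\in U^n$ serves from $s$ at most the fraction
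\[
\vartheta=2^{n/B}/c(n)
\]
of $X$.

\emph{Step 3: interleaving.} From $(a^1,\dots,a^k)\in X^k$ we form a word $\mathbf{a}$ as follows. Keep the pieces of $a^1$ which are not good. Replace each good piece $v^1$ of $a^1$, with image $g$, by
\[
v^1z_gv^2z_g\cdots z_gv^k,
\]
where $v^i$ is the corresponding piece of $a^i$. The length $n_k$ of $\mathbf{a}$ and the positions of all cores in it do not depend on the tuple, and $n_k\leq kn(1+1/B)$.

Suppose that $\mathbf{u}\in U^{n_k}$ serves $(s,\mathbf{a})$, and fix $i$. By (\ref{absorb}), the part of $\mathbf{a}$ between two consecutive cores of $a^i$ has the same image under $\pi$ as the part of $a^i$ between these cores. The same holds before the first core and after the last one. On these parts we can therefore choose controls for $a^i$ which connect the same states as the run of $(\mathbf{a},\mathbf{u})$ does. Thus $(s,a^i)$ is served by a word which agrees on all cores with the corresponding letters of $\mathbf{u}$.

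There are at most $|U|^{5n/B}$ such words, and they depend only on $\mathbf{u}$ and $i$. Hence the tuples served by $\mathbf{u}$ lie in a product set which is at most the fraction $(\vartheta|U|^{5n/B})^k$ of $X^k$. It follows that $c(n_k)\geq(\vartheta|U|^{5n/B})^{-k}$. Since $c$ is nondecreasing, the lower limit $\kappa$ in the assertion satisfies
\[
(1+1/B)\kappa\geq\frac1n\log c(n)-\frac{1+5\log|U|}{B}.
\]
As $\kappa\leq\log|U|$, the inequality follows. It implies that the limit exists and equals the supremum of the numbers $\frac1n\log c(n)-\tau$ over all $\tau$ and $n\geq n_0(\tau)$.
\end{proof}

\medskip
The arithmetic of $F$ allows us to pass from a polygonal problem to an automaton without accumulating rounding errors.

\begin{proposition}
\label{reduce}From a polygonal problem and a rational $\eps>0$ one can compute a control automaton such that for all $n$
\[
\rinv(n,K,N_{5\eps}(Q))\leq c(n)\leq\rinv(n,K,N_\eps(Q)).
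\]
\end{proposition}

\begin{proof}
Cut the triangles of $K$ into thin strips by lines parallel to $E^+$ and defined over $F$. Project each strip along $E^-$ to one of its bounding lines. This gives a finite union $K'$ of segments $z_i+[-1,1]v_i$, with $z_i\in F^2$ and $v_i\in F^2\cap E^+$. Every point of $K$ differs from a point of $K'$ by a vector in $E^-$ of norm less than $\eps$, and conversely. Under a common control, two such points remain at distance less than $\eps$.

Choose a finite set $\mathcal{D}\subset F$ with $\mathcal{D}+[-1,1]=[-|\lambda|,|\lambda|]$. The sums $\sum_{j\geq1}a_j\lambda^{-j}$ with $a_j\in\mathcal{D}$ fill exactly the interval $[-1,1]$. For $x'=z_i+\sum_{j\geq1}a_j\lambda^{-j}v_i$ and a control $u$, put $w_0=z_i$, $w_j=a_jv_i+u_{j-1}$ for $j\geq1$, and $w_j=0$ for $j<0$. These vectors range over a finite subset of $F^2$.

If $w^+$ is the $E^+$-component of $w\in F^2$, its Galois conjugate lies in $E^-$. The sum $\hat{w}$ of $w^+$ and its conjugate is rational, and $w-\hat{w}\in E^-$. Hence
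\[
\varphi(k,x',u)=\sum_{j=0}^kA^{k-j}\hat{w}_j+\sum_{j=0}^k\mu^{k-j}(w_j-\hat{w}_j)+\sum_{j\geq1}a_{k+j}\lambda^{-j}v_i.
\]
The first sum lies in a fixed finite $A$-invariant subgroup $q^{-1}\mathbb{Z}^2/\mathbb{Z}^2$. Choose $d$ so large that keeping only the last $d$ terms of the second sum and the first $d$ terms of the third always causes an error less than $\eps$.

The state at time $k$ consists of $i$, the first sum, the vectors $w_{k-d+1},\dots,w_k$ and the digits $a_{k+1},\dots,a_{k+d}$. The set $S_0$ consists of all possible states at time $0$. The input $(a_{k+d+1},u_k)$ determines the next state. Each state determines the truncated point, which has coordinates in $F$. We allow a transition if the truncated point of the new state lies in $N_{3\eps}(Q)$, which is decidable.

Every pair in $S_0\times\mathcal{D}^n$ comes from some $x'\in K'$. A control which keeps a corresponding $x\in K$ in $N_\eps(Q)$ serves this pair. Conversely, given $x\in K$, choose a corresponding $x'$ and an expansion of it. A word serving the resulting pair keeps $x$ in $N_{5\eps}(Q)$.
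\end{proof}

\section{Linear systems induced by planar diagrams\label{S4}}

In this section we build polygonal problems with a prescribed transition structure. All controls are available at all points, so unwanted transitions have to be excluded by the shape of $Q$.

\begin{definition}
A \textbf{diagram} of step $m\geq1$ is a finite directed graph with the following data. Each node $v\in V$ carries a convex polygon $P_v\subset\mathbb{R}^2$ with nonempty interior and vertices in $F^2$. Each edge carries a label in $F^2$, and parallel edges have different labels. Nodes without outgoing edges are called \textbf{exits}. If $v$ is not an exit and $z\in P_v$, we require an edge $v\to v'$ whose label $c$ satisfies $A^mz+c\in P_{v'}$.

A point $z_0\in P_{v_0}$ \textbf{$\eps$-follows} a path $v_0\to\dots\to v_n$ with labels $c_0,\dots,c_{n-1}$ if the points $z_{t+1}=A^mz_t+c_t$ satisfy $z_t\in N_\eps(P_{v_t})$ for all $t\leq n$.
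\end{definition}

\begin{proposition}
\label{embed}From a diagram and a rational $\gamma>0$ one can compute a polygonal problem $(U,Q,Q)$ and polygonal sets $Q_v\subset Q$, $v\in V$, with the following properties.

\begin{itemize}
\item[i)] Let $\emptyset\neq Z\subset P_v$ and $0<\eps\leq1$, and suppose that no point of $Z$ $\eps$-follows a path from $v$ to an exit. Let $n_t$ be the least number of paths of length $t$ from $v$ such that every point of $Z$ $\eps$-follows one of them. Then
\[
\hout(Q_v,Q)\geq\limsup_{t\to\infty}\frac1{mt}\log n_t.
\]

\item[ii)] Let $\emptyset\neq V_0\subset V$ and $\alpha\geq\gamma$. Suppose that for every small $\eps>0$ there are sets $\Pi_t$ of paths of length $t$, with $|\Pi_t|=O(2^{m\alpha t})$, such that the following holds. For all $n$ and $v\in V_0$, every $z\in P_v$ $\eps$-follows a path from $v$ which either lies in $\Pi_n$, or lies in some $\Pi_t$ with $t\leq n$ and ends at an exit. Then $\hout(Q_v,Q)\leq\alpha$ for $v\in V_0$. If $V_0=V$, then $\hout(Q,Q)\leq\alpha$.
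\end{itemize}
\end{proposition}

\begin{proof}
We may assume $m=1$. Indeed, replace every node $v$ which is not an exit by a chain of $m$ nodes with polygons $P_v,AP_v,\dots,A^{m-1}P_v$, joined by edges with label $0$. Let the old edges enter the first node and leave the last one. A point which $\eps$-follows a subdivided path $\eps$-follows the old one, and the converse holds with $|\lambda|^m\eps$ in the conclusion. This transfers i). For ii), use the subdivided paths with fewer than $m$ edges removed at either end; these also take care of initial points in the new polygons.

\emph{Step 1: positions.} Add a symbol $*$ to $V$. Choose rational points $p_v\in\mathbb{T}^2$, $v\in V\cup\{*\}$, such that for all indices
\begin{equation}
Ap_v\neq p_{v'},\qquad A(p_w-p_v)=p_{w'}-p_{v'}\ \Longrightarrow\ w=v\text{ and }w'=v'. \label{generic}
\end{equation}
Since $A$ and $A\pm I$ are invertible real matrices, each of the finitely many excluded relations defines a closed nowhere dense set. So such points exist and can be found by search. They are distinct. Put
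\begin{gather*}
H_0=\{p_v;\ v\in V\},\qquad U_0=\{0\}\cup\{p_{v'}-Ap_v;\ v\in V,\ v'\in V\cup\{*\}\},\\
H_1=AH_0+U_0.
\end{gather*}
Then $H_1$ contains $H_0$, $p_*$ and $AH_0$. Choose $L\geq1$ with $\log(L+1)\leq\gamma L$. In the same way we find a rational $\omega\in\mathbb{T}^2$ with
\[
(iA^j-i'I)\omega\notin H_1-A^jH_1
\]
whenever $0\leq j\leq L$, $i\in\{1,2\}$, $i'\in\{0,1\}$ and $(j,i,i')\neq(0,1,1)$; all these matrices are invertible. In particular, $H_1+\omega$ is disjoint from $H_1$. Let
\[
H=(H_1\setminus\{p_*\})\cup(AH_0+\omega).
\]
We claim that
\begin{equation}
A^j(y+\omega)\notin H\quad\text{for }y\in H\setminus AH_0\text{ and }0\leq j\leq L. \label{free}
\end{equation}
Write $y+\omega=y_1+i\omega$ with $y_1\in H_1$ and $i\in\{1,2\}$. An equation $A^j(y+\omega)=y_1'+i'\omega\in H$ with $y_1'\in H_1$ forces $(j,i,i')=(0,1,1)$. Then $y=y_1'\in AH_0$, which proves the claim.

\emph{Step 2: a large set of small entropy.} Choose a rational $\rho>0$ such that the closed balls of radius $2|\lambda|\rho$ around the points of $H\cup\{p_*\}$ are disjoint and isometric to planar balls. Require also that the points in (\ref{free}) have distance more than $2|\lambda|^{L+1}\rho$ from $H$. The set
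\[
Y=\mathbb{T}^2\setminus\big(N_{|\lambda|\rho}(H_0)\cup N_\rho(H\setminus H_0)\big)
\]
is polygonal and contains $N_\rho(p_*)$.

Suppose $x\in Y$ and $Ax\notin Y$, so that $Ax$ lies in the ball removed around some $y\in H$. If $y=Ap_v\in AH_0$, this ball has radius $\rho$ by (\ref{generic}). Then $x\in N_{|\lambda|\rho}(p_v)$, a contradiction. So (\ref{free}) applies to $y$, and $A^j(Ax+\omega)\in Y$ for $0\leq j\leq L$. Consequently every point of $Y$ can be kept in $Y$ with the controls $0$ and $\omega$, using $\omega$ at most once in any $L$ consecutive steps. The number of such control words of length $n$ is at most
\begin{equation}
(L+1)^{\lceil n/L\rceil}\leq(L+1)2^{\gamma n}. \label{cheap}
\end{equation}

\emph{Step 3: the system.} Choose a rational $\delta\in(0,\rho/2)$ such that $\delta\|z\|$ and $\delta\|Az+c\|$ are less than $\rho/2$ whenever $v\in V$, $z\in N_1(P_v)$, and $c$ is a label or $0$. Define
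\[
Q_v=p_v+\delta P_v,\qquad Q=Y\cup\bigcup_{v\in V}Q_v.
\]
Let $U$ consist of $0$ and of lifts to $F^2$ of the following controls: $\omega$; the control $p_{v'}-Ap_v+\delta c$ for each edge $v\to v'$ with label $c$; and the control $p_*-Ap_v$ for each exit $v$.

Let $0<\eps\leq1$ and $x=p_v+\delta z$ with $z\in N_\eps(P_v)$. If $v$ is an exit, its control takes $x$ into $N_\rho(p_*)\subset Y$. Suppose $v$ is not an exit, and write $u\in U$ as $u^0+\delta c$ with $u^0\in U_0\cup\{\omega\}$, as in the list above. Then
\[
Ax+u=y+\delta(Az+c),\qquad y=Ap_v+u^0.
\]
If $u$ does not belong to an edge leaving $v$, then $y\in H\setminus H_0$ by (\ref{generic}) and the choice of $\omega$. The ball $N_\rho(y)$ misses $Q$, so $Ax+u\notin N_{\delta\eps}(Q)$. If $u$ belongs to an edge $v\to v'$, then $y=p_{v'}$ and $Q\cap N_\rho(y)=Q_{v'}$. In this case $Ax+u\in N_{\delta\eps}(Q)$ if and only if $Az+c\in N_\eps(P_{v'})$. Moreover, $u$ determines the edge.

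Thus $(Q,Q)$ is admissible. Until an exit is reached, the controls which keep a point $p_v+\delta z\in Q_v$ in $N_{\delta\eps}(Q)$ are exactly those of the paths from $v$ which $z$ $\eps$-follows. In i) this gives $\rinv(t,Q_v,N_{\delta\eps}(Q))\geq n_t$.

For ii), take the controls of the paths in $\Pi_n$. Add those of the shorter paths in the sets $\Pi_t$ which end at an exit, continued by the exit control and a word counted in (\ref{cheap}). For initial points in $Y$, add the words in (\ref{cheap}) themselves. These are $O(n2^{\alpha n})$ words, and they keep the required initial set in $N_{\delta\eps}(Q)$ for $n$ steps.
\end{proof}

\medskip
We apply this to diagrams in which the controller reads digits from the unstable coordinate and writes digits of its choice into the stable coordinate. The diagonal $\xi=\eta$ then compares what has been written with what is still to be read.

Call $1,\dots,D$ \emph{letters}. Consider a complete deterministic finite automaton whose inputs are pairs of letters and whose states are all reachable from an initial state $s_0$. Let three sets of states $S_\leq$, $S_\geq$, $S_=$ be given. One absorbing state outside these sets may be designated as the \emph{trap}. Choose an even $m$ with $\Lambda:=\lambda^m\geq D+2$, so that $A^m(\xi,\eta)=(\Lambda\xi,\eta/\Lambda)$. Let $\Delta_\leq$ and $\Delta_\geq$ be the triangles $\{\xi\leq\eta\}$ and $\{\xi\geq\eta\}$ in $[0,1]^2$.

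\begin{definition}
The \textbf{reading diagram} has, for every state $s$, a node $s$ with polygon $[0,1]^2$ and a node $\tilde{s}$ with polygon $\Delta_\geq$. It has three exits $o,o_\leq,o_\geq$ with polygons $[0,1]^2,A^m\Delta_\leq,A^m\Delta_\geq$. Its edges are as follows.

\begin{itemize}
\item[a)] If $(a,b)$ leads from $s$ to $s'$, there are edges with label $(-a,b/\Lambda)$ from each of $s,\tilde{s}$ to each of $s',\tilde{s}'$. They read $a$ and write $b$.

\item[b)] For each integer $a\in[0,\Lambda)$ which is not a letter, there are edges with label $(-a,0)$ from $s$ and $\tilde{s}$ to $o$. If $s$ is the trap, they go to $s$ instead. They read $a$.

\item[c)] There are edges with label $0$, called tests: $s\to o_\leq$ for $s\in S_\leq$ (the test $\leq$), $s\to o_\geq$ for $s\in S_\geq$ (the test $\geq$), and $\tilde{s}\to o_\leq$ for $s\in S_=$ (the test $=$).
\end{itemize}
\end{definition}

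Let $z_0=(\xi_0,\eta_0)$ lie in the polygon of a node which is not an exit. Its \emph{digits} are defined by $a_t=\lfloor\Lambda\xi_t\rfloor$ and $\xi_{t+1}=\Lambda\xi_t-a_t$. Along edges which read these digits the point stays in $[0,1]^2$, whatever is written. So we have indeed defined a diagram of step $m$. The paths which we construct below will enter a node $\tilde{s}$ only immediately before a test $=$.

After reading the letters $a_0,\dots,a_{t-1}$ and writing $b_0,\dots,b_{t-1}$, the point is $z_t=(\xi_t,\eta_t)$, where $\eta_t=(b_{t-1}+\eta_{t-1})/\Lambda$. At this time we call $a_0\dots a_{t-1}$ the \emph{past}, $a_ta_{t+1}\dots$ the \emph{future}, and the reversed word $b_{t-1}\dots b_0$ the \emph{forecast}.

\begin{proposition}
\label{tests}In a reading diagram the following holds for $0<\eps\leq1/\Lambda$.

\begin{itemize}
\item[i)] If $a_0,\dots,a_t$ are letters and $z_0$ $\eps$-follows a path whose first $t$ edges are not tests, then these edges read $a_0,\dots,a_{t-1}$.

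\item[ii)] If forecast and future agree in their first $j$ places, then $|\xi_t-\eta_t|\leq\Lambda^{-j}$. Suppose in addition that $j<t$ and that $a_{t+j}-b_{t-1-j}$ has sign $\sigma=\pm1$. Then $\sigma(\xi_t-\eta_t)\geq0$. If $a_{t+j+1}$ is a letter, then even $\sigma(\xi_t-\eta_t)\geq\Lambda^{-j-2}$.

\item[iii)] Let the state at time $t\geq1$ lie in $S_\sim$, where $\sim$ is one of $\leq,\geq,=$. For $z_0$ to $\eps$-follow the path ending with the test $\sim$ at this time, it is sufficient that $\xi_t\sim\eta_t$ holds up to an error less than $\eps/\Lambda$. It is necessary that this holds up to an error less than $2\Lambda\eps$.

\item[iv)] Suppose that no point of a nondegenerate segment $Z\subset[0,1]\times\{0\}$ $\eps$-follows a path from $s_0$ to an exit. Then the problem in Proposition \ref{embed} satisfies $\hout(Q_{s_0},Q)=\log|\lambda|$.
\end{itemize}
\end{proposition}

\begin{proof}
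If $a_j$ is a letter, then $\xi_j\in[1/\Lambda,1-1/\Lambda]$. Reading $a\neq a_{j-1}$ in the preceding step would give the unstable coordinate $a_{j-1}-a+\xi_j\notin(-\eps,1+\eps)$. This proves i) by induction.

Agreement in $j$ places gives $\xi_t-\eta_t=\Lambda^{-j}(\xi_{t+j}-\eta_{t-j})$. For $j<t$ this equals
\[
\Lambda^{-j-1}(a_{t+j}-b_{t-1-j}+\xi_{t+j+1}-\eta_{t-1-j}),
\]
and ii) follows. Assertion iii) follows from $\|A^{\pm m}\|=\Lambda$, since the test $=$ checks $\Delta_\geq$ at time $t$ and $A^m\Delta_\leq$ at time $t+1$.

In iv), two points of $Z$ which $\eps$-follow the same path of length $t$ have distance less than $3\Lambda^{-t}$. So $n_t$ is at least a constant multiple of $\Lambda^t$. Now use Proposition \ref{embed} i) and (\ref{ccs}).
\end{proof}

\section{Outer invariance entropy\label{S5}}

In this section we determine all values of the entropy. We begin by encoding a left-c.e.\ number as a frequency of symbols.

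\begin{proposition}
\label{rows}Let $\theta\in(0,1)$ be left-c.e. There are a finite alphabet $\Gamma$, some of whose symbols are called marked, and a length preserving partial successor map on nonempty words over $\Gamma$, called rows, with the following properties. The graph of the successor map is a regular language over $\Gamma\times\Gamma$, and:

\begin{itemize}
\item[i)] In every infinite orbit of rows of length $\ell$, the first $n$ rows contain at most $\ell(\theta n+\ell)$ marked symbols.

\item[ii)] For every rational $\theta'\in(0,\theta)$ and all large $\ell$, there is an infinite orbit of rows of length $\ell$ in which the marked symbols have frequency $\theta'$.
\end{itemize}
\end{proposition}

\begin{proof}
Take a Turing machine with a one-sided tape which halts on the input $1^p0^{q-p}$ if and only if $p/q<\theta$. A well-formed row of length $\ell$ has five tracks. They contain:
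\begin{enumerate}
\item a word $1^p0^{q-p}$ with $0\leq p\leq q$ and $1\leq q\leq\ell$, padded with blanks;
\item a pointer in one of the first $q$ cells;
\item a clock token in one of the $\ell$ cells;
\item a configuration of the machine on $\ell$ cells;
\item in every cell, the bit of track 1 at the pointer.
\end{enumerate}
A symbol is marked if its fifth entry is $1$.

Only well-formed rows have successors. Track 1 is copied. The pointer and the clock advance cyclically modulo $q$ and $\ell$, respectively, and track 5 is updated. If the clock is not in the last cell, the machine makes one step. Here a halting configuration is copied, and there is no successor if the head leaves the row. If the clock is in the last cell, a successor exists only if the configuration is halting. It is then replaced by the initial configuration for the input on track 1. A finite automaton reading two rows in parallel can check all these rules.

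In an infinite orbit the clock reaches the last cell twice. So the machine halts on $1^p0^{q-p}$, and $p/q<\theta$. Among any $q$ consecutive rows, $p$ consist of marked symbols and the others contain none. This gives i). For ii), write $\theta'=p/q$, let $\ell$ exceed the time and space used on this input, and start with the initial configuration and the clock in the first cell.
\end{proof}

\medskip
We can now state and prove the main result.

\begin{theorem}
\label{main}Let $A$ be an automorphism of $\mathbb{T}^2$ whose stable subgroup is not closed, and let $\lambda$ be its unstable eigenvalue.

\begin{itemize}
\item[i)] There is an algorithm which, given a polygonal problem $(U,K,Q)$, produces a nondecreasing sequence of rationals converging to $\hout(K,Q)$.

\item[ii)] For every left-c.e.\ number $\alpha\in[0,\log|\lambda|]$ there is a polygonal problem $(U,Q,Q)$ with $\hout(Q,Q)=\alpha$.
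\end{itemize}

Hence the outer invariance entropies of polygonal problems are exactly the left-c.e.\ numbers in $[0,\log|\lambda|]$.
\end{theorem}

\begin{proof}
(i) By Proposition \ref{reduce}, $\hout(K,Q)$ is the supremum of the growth rates of the automata associated with $\eps=1,\frac12,\frac13,\dots$. Enumerate the lower bounds of Proposition \ref{stretch} for all these automata and take running maxima.

(ii) For $\alpha=0$ take $U=\{0\}$ and $Q=\mathbb{T}^2$. For $\alpha=\log|\lambda|$ apply Proposition \ref{tests} iv) to the automaton whose only state is the trap, and use $Q_{s_0}\subset Q$ and (\ref{ccs}). In the remaining case choose rationals $\gamma,\beta$ with
\[
0<\gamma<\alpha<\beta<\log|\lambda|,
\]
and apply Proposition \ref{rows} to $\theta=\alpha/\beta$.

\emph{The construction.} Choose an even $m$ such that $m\beta$ is an integer and $R:=2^{m\beta}$ satisfies $2R|\Gamma|+4\leq\lambda^m$. This is possible because $\Gamma$ does not depend on $m$. The letters are two special symbols $\#$ and $\bot$, and the symbols of $\Gamma$ equipped with an orientation bit. Each marked symbol carries, in addition, one of $R$ colors. Number the letters $1,\dots,D$; then $D+2\leq\Lambda$.

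A \emph{block} is a nonempty word without $\#$ and $\bot$ and with constant orientation bit. Its row is obtained by ignoring the colors, and reading from left to right if the bit is $0$ and from right to left if it is $1$. Write $w\to w'$ if $w$ and $w'$ are blocks with opposite bits and the row of $w'$ is the successor of the row of $w$. A finite automaton can decide this by reading $w$ backwards and $w'$ forwards.

Consider the following conditions, in which $w$ and $w'$ denote words without $\#$.
\begin{itemize}
\item[(E1)] The forecast contains a $\bot$ which is not preceded by any $\#$.
\item[(E2)] The past ends with $\#w\#$, the forecast begins with $w'\#$, and $w\to w'$ is false.
\end{itemize}
Reading the input $(a_0,b_0)\dots(a_{t-1},b_{t-1})$ backwards displays the past backwards and the forecast forwards. Hence the inputs satisfying (E1) or (E2) form a regular language. Take a deterministic automaton for it with all states reachable, and let $S_=$ be its set of accepting states. There are no other tests and there is no trap. Both conditions persist when an input is extended to the left. So an input satisfying one of them leads into $S_=$ from every state. Let $(U,Q,Q)$ be the problem which Proposition \ref{embed} assigns to the reading diagram and $\gamma$.

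\emph{The lower bound.} Take an orbit as in Proposition \ref{rows} ii), with row length $\ell$ and frequency $\theta'$. Write it as $\#w_0\#w_1\#\dots$ with $w_i\to w_{i+1}$, choosing the colors in all possible ways. Every sequence $(a_t)$ of letters is the digit sequence of $\xi_0=\sum_ta_t\Lambda^{-t-1}$. Let $Z\subset P_{s_0}$ be the resulting set of points $(\xi_0,0)$, and let $2\Lambda\eps\leq\Lambda^{-\ell-2}$.

By Proposition \ref{tests} i), a path which a point of $Z$ $\eps$-follows reads its digits, and can reach an exit only by a test. If this happens at time $t$, then parts ii) and iii) show that the forecast agrees with the future in the first $\min\{t,\ell+1\}$ places. The future has a $\#$ among its first $\ell+1$ letters and contains no $\bot$, so (E1) fails. If the past ends with $\#w_i\#$, then $t\geq\ell+2$ and the forecast begins with $w_{i+1}\#$, so (E2) fails as well. Thus no test is available, and no exit is reached.

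It follows that $n_t$ is at least the number of colorings of the first $t$ letters. Proposition \ref{embed} i) gives
\[
\hout(Q,Q)\geq\frac{\log R}{m}\cdot\frac{\theta'\ell}{\ell+1}=\beta\theta'\frac{\ell}{\ell+1}.
\]
Letting $\ell\to\infty$ and then $\theta'\to\theta$, we obtain $\hout(Q,Q)\geq\alpha$.

\emph{The upper bound.} Fix $0<\eps\leq1/\Lambda$ and $d$ with $\Lambda^{-d}<\eps/\Lambda$. At an exit we use the path of length $0$. Consider an initial point at any other node, with digits $(a_t)$. Call a time $t>d$ \emph{favorable} if $a_0,\dots,a_{t+d-1}$ are letters and the past $a_0\dots a_{t-1}$, together with the forecast
\[
a_t\dots a_{t+d-1}\bot^{t-d},
\]
satisfies (E1) or (E2).

If there is a favorable time, take the first one. Read the digits up to this time, write the above forecast, and leave by the test $=$. The point $\eps$-follows this path by Proposition \ref{tests} ii) and iii). If there is no favorable time, read the digits while writing $\bot$, and leave at the first digit which is not a letter, if there is one. For the horizon $n$, use the path to an exit just described if it exists and has length at most $n$. Otherwise read $a_0,\dots,a_{n-1}$ while writing $\bot$. Let $\Pi_j$ be the set of all paths of length $j$ used in this way, for all initial points and horizons.

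For a point giving rise to a path in $\Pi_j$, the digits $a_0,\dots,a_{j-2}$ are letters and no time $t\leq j-2$ is favorable. The path is determined by these digits, its first node and its last $d+1$ edges. So it suffices to count the words $a_0\dots a_{j-2}$.

Let $d<t\leq j-1-d$. The failure of (E1) shows that $a_t\neq\bot$ and that $a_t\dots a_{t+d-1}$ contains $\#$. The failure of (E2) shows that if the past ends with $\#w\#$, then the future begins with $w'\#$, where $w\to w'$. Thus, for large $j$, after deleting at most $2d+1$ letters at either end, our word has the form
\[
\#w_0\#w_1\#\dots\#w_k\#,\qquad w_0\to w_1\to\dots\to w_k,
\]
with blocks of a common length $\ell<d$. There are finitely many possibilities for $w_0$, and $w_0$ determines the other blocks up to their colors. For large $j$ some row repeats, so the rows belong to an infinite orbit. By Proposition \ref{rows} i) they contain at most $\theta j+d^2$ marked symbols. Hence
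\[
|\Pi_j|=O(R^{\theta j})=O(2^{m\alpha j}),
\]
with constants depending on $\eps$. Proposition \ref{embed} ii) with $V_0=V$ gives $\hout(Q,Q)\leq\alpha$.

The final assertion follows from (i), (ii) and (\ref{ccs}).
\end{proof}

\begin{example}
The automorphism $(x,y)\mapsto(2x+y,x+y)$ considered in \cite{CCS} has $\lambda=(3+\sqrt5)/2>2$. Let $\mathcal{H}\subset\{1,2,\dots\}$ be the set of indices of halting Turing machines. The number $\sum_{i\in\mathcal{H}}2^{-i}$ is left-c.e.\ and not computable. By Theorem \ref{main} it is the outer invariance entropy of a controlled invariant polygonal set, for a finite control range in $\mathbb{Q}(\sqrt5)^2$.
\end{example}

\begin{remark}
For a polygonal problem with $K=Q$, the numbers $\rinv(n,Q,Q)$ are computable and submultiplicative. So $\hinv(Q,Q)$ is the infimum of a computable sequence. Therefore, whenever $\alpha$ in Theorem \ref{main} ii) is not computable,
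\[
\hout(Q,Q)<\hinv(Q,Q)\leq\log|U|<\infty.
\]
A finite gap between the two entropies was found by Yao \cite{Yao}, for a nonlinear continuous-time system with a Cantor set of initial states. Here it occurs for a discrete-time linear system and a polygonal set.
\end{remark}

\section{Undecidability of the eigenvalue formula\label{S6}}

Since closedness of $G^-$ is only sufficient for equality in (\ref{ccs}), one may ask for a criterion in terms of $(U,K,Q)$. In this section we show that there is no effective one.

\begin{theorem}
\label{undec}Let $A$ be as in Theorem \ref{main} and let $\gamma\in(0,\log|\lambda|)$ be rational. From a Turing machine $\mathcal{M}$ one can compute a polygonal problem $(U,K,Q)$ such that
\begin{align*}
\hout(K,Q)&=\log|\lambda|&&\text{if }\mathcal{M}\text{ halts on the blank tape},\\
\hout(K,Q)&\leq\gamma&&\text{otherwise}.
\end{align*}
In particular, it is undecidable whether equality holds in (\ref{ccs}) for a given polygonal problem.
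\end{theorem}

\begin{proof}
We may assume that $\mathcal{M}$ has a one-sided tape, never moves off its left end, and does not start in the halting state. Rows are now configurations on $\ell\geq1$ cells, with the state attached to the scanned cell. The successor is the next configuration; it is undefined if the machine has halted or the head leaves the row. Define blocks and the relation $w\to w'$ as before, without colors, so that $w$ determines $w'$. The letters are the symbols occurring in blocks, the symbol $\#$, and two further letters which receive the extreme numbers $1$ and $D$.

An \emph{initial block} has orientation bit $0$ and represents the initial configuration on any number of blank cells. Let $\mathcal{C}$ be the set of prefixes of the words $\#w_0\#\dots\#w_k\#$ with $w_0$ initial and $w_0\to\dots\to w_k$. Each row length contributes at most one word of length $j$, and all row lengths $\ell\geq j$ contribute the same word. So $\mathcal{C}$ has at most $j+1$ words of length $j$.

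Again $w$ denotes a word without $\#$. The automaton enters the trap as soon as the past ends with $\#w\#$, where $w$ contains the halting state. Before that, tests are available according to the following regular conditions.
\begin{itemize}
\item[(I1)] Both $\leq$ and $\geq$ are available if the past is neither a prefix nor an extension of any $\#w_0\#$ with $w_0$ initial. Both are also available if the past ends with $\#w\#$ and there is no $w'$ with $w\to w'$.
\item[(I2)] Suppose the past ends with $\#w\#$ and $w\to w'$. Then $\geq$ is available if the forecast begins with $w'\#D$, and $\leq$ is available if it begins with $w'\#1$.
\end{itemize}
Under (I1) one can always leave, since one of the two inequalities holds. Apply Proposition \ref{embed} to the reading diagram and $\gamma$, and put $K=Q_{s_0}$. All these steps are effective.

Suppose that $\mathcal{M}$ halts. Then $\mathcal{C}$ contains a word $W=\#w_0\#\dots\#w_k\#$ whose blocks have some length $\ell$ and whose last block is halting. The points $(\xi_0,0)$ whose digits begin with $W\#\#$ form a nondegenerate segment $Z$. Let $2\Lambda\eps\leq\Lambda^{-\ell-3}$. By Proposition \ref{tests} i), a path which a point of $Z$ $\eps$-follows must read $W$ unless it takes a test earlier.

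Before $W$ has been read, (I1) never applies. When (I2) applies, the future begins with $w'\#aa'$, where $a,a'$ are letters and $1<a<D$. By Proposition \ref{tests} ii), a forecast beginning with $w'\#D$ gives $\xi_t-\eta_t\leq-\Lambda^{-\ell-3}$, and one beginning with $w'\#1$ gives $\xi_t-\eta_t\geq\Lambda^{-\ell-3}$. In both cases the available test fails, by part iii). After $W$ the path is in the trap, from which no exit can be reached. Proposition \ref{tests} iv) gives $\hout(K,Q)=\log|\lambda|$.

Suppose that $\mathcal{M}$ does not halt. Then no word of $\mathcal{C}$ contains the halting state. So reading a word of $\mathcal{C}$ and one more letter never leads to the trap. For a point of $P_{s_0}$, let $T\leq\infty$ be the supremum of the lengths of the prefixes of its digit sequence which lie in $\mathcal{C}$. If $T<\infty$, we reach an exit as follows, writing $1$ unless stated otherwise.
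\begin{itemize}
\item If $a_T$ is not a letter, read $a_0,\dots,a_T$ and arrive at $o$.

\item If $a_T$ is a letter and $a_0\dots a_{T-1}$ contains fewer than two symbols $\#$, read $a_0,\dots,a_T$ and leave by (I1).

\item In the remaining case, let $t\leq T$ be maximal with $a_{t-1}=\#$. The past at time $t$ ends with $\#w\#$. If $w$ has no successor, leave at this time by (I1). If $w\to w'$, then $a_T$ is the first letter at which the future differs from $w'\#$. According as $a_T$ is too large or too small, write the forecast $w'\#D1\dots1$ or $w'\#1\dots1$. There is room for this because $t\geq|w|+2$. By Proposition \ref{tests} ii), the inequality tested in (I2) holds, and we leave at time $t$.
\end{itemize}
For the horizon $n$, use this path if it exists and has length at most $n$. Otherwise read $a_0,\dots,a_{n-1}$ while writing $1$. Every path of length $j\geq2$ used in this way begins by reading a word of length $j-2$ in $\mathcal{C}$, and is determined by this word up to a bounded number of choices. So there are $O(j)$ such paths. Proposition \ref{embed} ii) with $V_0=\{s_0\}$ and $\alpha=\gamma$ gives $\hout(K,Q)\leq\gamma$.
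\end{proof}

\begin{remark}
Consider any algorithm which, for each polygonal problem, lists rational upper bounds for $\hout(K,Q)$. For every $\gamma>0$ there is a problem with $\hout(K,Q)\leq\gamma$ for which it never lists a bound smaller than $\log|\lambda|$. Otherwise Theorem \ref{undec} would allow us to enumerate the machines which do not halt. In this sense the upper bound (\ref{ccs}) cannot be improved, although by Theorem \ref{main} i) computable lower bounds converge to the true value.
\end{remark}

\end{document}
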